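\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathit{err}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\worst}{\mathit{worst}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\scale}{\mathit{scale}}
\newcommand{\RPE}{\texttt{RPE}}
\newcommand{\hr}{h_{\mathrm{RPE}}}
\newcommand{\hpos}{h^{\mathit{pos}}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\DeclareMathOperator{\Log}{Log}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}

\title{Random Probing for Monotone Classification Is Optimal\\ on Every Point Set Exactly up to Dimension Three}
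\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for monotone classification sees $n$ points in $\real^d$, pays to reveal some of their labels, and must return a monotone classifier whose error is close to the optimum $k^*$. Tao showed that a very simple algorithm, \RPE, has expected error at most $2k^*$, and that its cost is optimal in the worst case over inputs of a given size and width. This article determines how much can be gained by tailoring an algorithm to the data. For $d \le 3$, we prove a tight lower bound that holds on \emph{every} input and for every algorithm with a constant approximation ratio. It implies that, up to a constant factor, no such algorithm beats \RPE\ on even one monotone input, and none has a better worst-case cost on even one point set. Both statements fail for $d = 4$. There, \RPE\ can lose a polynomial factor on a monotone input. On sets of distinct points, the largest factor it loses in worst-case cost is $\Theta(\log\log n)$ for every $d \ge 4$.
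\end{abstract}

\section{Introduction} \label{sec:intro}

The known lower bounds for monotone classification with relative approximations are proved on specially built inputs. They leave open whether the known algorithms can be improved on all the other inputs. This article answers the question for constant approximation ratios, and the answer depends on the dimension. After formulating the question and explaining why it matters, we review earlier work, state our results, and outline the proofs.

\subsection{Problem Definitions} \label{sec:intro:prob}

\noindent{\bf Math Conventions.} We write $[m] = \{1, \ldots, m\}$, $\log x = \log_2 x$, and $\Log x = \log(1+x)$. For $x, y \in \real^d$, the notation $x \preceq y$ means that no coordinate of $x$ exceeds the corresponding coordinate of $y$. If in addition $x \ne y$, then $y$ \emph{dominates} $x$. A subset $I$ of a multiset $S$ is a \emph{down-set} of $S$ if $y \in I$, $x \in S$, and $x \preceq y$ imply $x \in I$. For a real function $\omega$ on $S$, we let $\omega(I) = \sum_{x \in I} \omega(x)$.

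\head{Monotone Classification.} We use the model of Tao \cite{t25}. A \emph{point set} $X$ is a multiset of $n$ points in $\real^d$. Its \emph{width} $w$ is the largest number of pairwise incomparable elements. An \emph{input} $P$ on $X$ gives each element $x$ a hidden label $\lab(x) \in \{-1, 1\}$. A classifier $h: \real^d \to \{-1,1\}$ is \emph{monotone} if $x \preceq y$ implies $h(x) \le h(y)$. Its error $\err_P(h)$ counts the elements with $h(x) \ne \lab(x)$. The smallest error of a monotone classifier is denoted by $k^*$, and $P$ is \emph{monotone} if $k^* = 0$. We write $\hpos$ for the classifier that is 1 everywhere.

An algorithm $\A$, possibly randomized, knows $X$, \emph{probes} elements to learn their labels, and outputs a monotone classifier. It is not told $k^*$. Let $\cost_P(\A)$ be the expected number of elements it probes on $P$, and let
\[
\worst_X(\A) = \max_{\text{inputs $P$ on $X$}} \cost_P(\A).
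\]
For $c \ge 1$, we call $\A$ \emph{$c$-reliable} on $X$ if, for every input on $X$, its output has error at most $ck^*$ with probability at least $2/3$. By Markov's inequality, an algorithm with expected error at most $ck^*$ is $3c$-reliable.

\head{Random Probes with Elimination.} An element $z$ \emph{eliminates} an element $x$ if either $\lab(z) = 1$ and $z \preceq x$, or $\lab(z) = -1$ and $x \preceq z$. Tao's algorithm is the following.
\begin{tabbing}
\hspace{6mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\> {\bf algorithm} \RPE$(P)$ \\
\> 1. \> $R = P$ \\
\> 2. \> {\bf while} $R \ne \emptyset$ \\
\> 3. \>\> probe a uniformly random $z \in R$, and remove from $R$ all elements that $z$ eliminates \\
\> 4. \> {\bf return} $\hr$, which maps $x$ to 1 if and only if some probed $z \preceq x$ has label 1
\end{tabbing}
We use two facts from \cite{t25}. First, \RPE\ has expected error at most $2k^*$ and expected cost $O(w \Log \frac{n}{w})$ (Theorem 1 there). Second, for each $x \in P$, the value $\hr(x)$ is the label of the probe that removed $x$ (Proposition 1 there).

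\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{problem} \label{prob:main}
Let $c$ be a constant, and let $\A$ be $c$-reliable on a point set $X$. How large can $\worst_X(\RPE) / \worst_X(\A)$ be? How large can $\cost_P(\RPE)/\cost_P(\A)$ be for a monotone input $P$ on $X$?
\end{problem}
\end{minipage}}
\end{center}

In the first question, $\A$ may be designed for $X$, and both maxima include non-monotone inputs. In the second, $\A$ may be designed for $P$ itself, provided that it stays reliable on the other inputs on $X$. The second question is restricted to monotone inputs because no algorithm is within a constant factor of the best on all the non-monotone ones (see Section~\ref{sec:lb:tight}).

\subsection{Practical Motivations}

In the entity-matching application of \cite{t25}, a point lists $d$ similarity scores of a pair of records, and a probe asks a person whether the records match. All scores are available before the first probe, and computation is much cheaper than human attention. It is therefore tempting to study the point set and plan the probes. The first question of Problem~\ref{prob:main} asks how much such planning can save.

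One may also have predicted labels, say from a model trained on other data. An algorithm should then make few probes when the predictions are right, and keep its error guarantee when they are wrong. The second question asks how much a perfect prediction can save.

\subsection{Related Work}

\noindent{\bf Monotone Classification.} The closest work is \cite{t25}, which extends \cite{t18, tw21}. For constant approximation ratios, it constructs a family of inputs made of incomparable chains and shows that some member costs $\Omega(w \Log \frac{n}{(k^*+1)w})$ probes. That bound applies even to algorithms that know $k^*$, but it does not cover other point sets or any specified input. If the input is \emph{promised} to be monotone, Linial and Saks \cite{ls85a, ls85b} showed that the optimal worst-case cost on $X$ is $\Theta(H)$, where $2^H$ is the number of monotone inputs on $X$. Without the promise, this counting bound can be exponentially weak (Example~\ref{ex:intro}).

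\head{Active Classification.} \RPE\ is the algorithm of Cohn, Atlas, and Ladner \cite{cal94}, run on the elements in random order. Such algorithms are usually analyzed through the disagreement coefficient \cite{h14}. Soltani Moakhar et al.\ \cite{slg+26} obtained relative approximations for general classes, with a cost bound that is at least quadratic in this coefficient.

Dasgupta \cite{d04} and Price and Zhou \cite{pz23} compared their algorithms with the best algorithm for the given unlabeled data, as in our first question. For a class $\mathbb{H}$ they lose a factor of $O(\log|\mathbb{H}|)$. The former assumes that there is no noise, and the latter that a bound on the noise is known. In our setting $\log |\mathbb{H}| = H \ge w$, which can be linear in $n$ even in the plane.

\head{Instance Optimality.} Our second question concerns instance optimality in the sense of Fagin, Lotem, and Naor \cite{fln03}; see \cite{gkn20} for decision trees. Afshani, Barbay, and Chan \cite{abc17} gave instance-optimal algorithms for maxima and convex hulls in two and three dimensions, against competitors that do not exploit the input order. Har-Peled, Jones, and Rahul \cite{hjr19} came within a factor $O(\log^2 n)$ of the optimum on each instance for learning a planar convex body from a separation oracle. Neither of the last two works involves erroneous labels.

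\subsection{Our Results} \label{sec:intro:ours}

Given a monotone classifier $h$ and an element $x \in X$, define
\[
\dep_h(x) = \begin{cases}
|\{y \in X \mid y \preceq x,\ h(y) = 1\}| & \text{if } h(x) = 1, \\
|\{y \in X \mid x \preceq y,\ h(y) = -1\}| & \text{if } h(x) = -1.
\end{cases}
\]
A monotone classifier that disagrees with $h$ on $x$ must disagree with $h$ on all the elements counted here. For $k \ge 0$, define
\[
\Psi_k(h) = \sum_{x \in X} \frac{1}{\dep_h(x) + k}, \qquad\qquad \Psi(X) = \max_{\text{monotone } h} \Psi_0(h).
\]
Up to constant factors, $\Psi_0(h)$ adds up, over the dyadic scales, the ratios whose supremum is the disagreement coefficient. Our results for low dimensions are as follows.
\begin{itemize}
\item In any dimension, \RPE\ costs exactly $\Psi_0(h)$ on the monotone input labeled by $h$. On every other input on $X$, however noisy, it costs at most $8\Psi(X)$ (Theorem~\ref{thm:rpe}).
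\item For $d \le 3$, every $c$-reliable algorithm costs $\Omega(\Psi_{k^*}(h^*) / (c \Log c))$ on \emph{every} input, where $h^*$ is an optimal classifier for that input (Theorem~\ref{thm:lb}). For constant $c > 1$ this is tight on every input. The dependence on $c$ is also the best possible.
\end{itemize}
Both ratios in Problem~\ref{prob:main} are therefore $O(1)$ when $d \le 3$, and $\Theta(\Psi(X))$ is the optimal worst-case cost of constant-factor approximation on each such point set. Both ratios become unbounded at $d = 4$, as listed in Table~\ref{tab:results}.

\begin{table}[h]
\centering
\begin{tabular}{c|l|c|c}
{\bf dimension} & {\bf comparison on} & {\bf largest loss of \RPE} & {\bf refs} \\
\hline\hline
$d \le 3$ & a monotone input & $\Theta(1)$ & Cor.~\ref{cor:opt} \\
$d \le 3$ & a point set & $\Theta(1)$ & Cor.~\ref{cor:opt} \\
\hline
$d \ge 4$ & a monotone input & $\Omega(n^{1/4})$ & Thm.~\ref{thm:4d-input} \\
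$d \ge 4$ & a set of distinct points & $\Theta(\log\log n)$ & Thms.~\ref{thm:4d-set}, \ref{thm:any-d} \\
$d \ge 4$ & a point set with repetitions & $\Omega(\frac{\log n}{\log\log n})$ and $O(\log n)$ & Thms.~\ref{thm:4d-set}, \ref{thm:any-d}
\end{tabular}
\caption{The factor by which an algorithm with a constant approximation ratio can beat \RPE}
\label{tab:results}
\end{table}

\begin{example} \label{ex:intro}
Let $X$ be the grid $[m]^2$ with all labels equal to 1. Under a promise of monotonicity, one probe at $(1,1)$ confirms every label. Without the promise, every $O(1)$-reliable algorithm spends $\Omega(\sum_{i,j} \frac{1}{ij}) = \Omega(\log^2 m)$ probes on this input.

As a second example, let $X \subset \real$ have $2^j$ copies of the point $j$ for each $j \in [L]$. The counting bound is $H = \log(L+1)$, whereas the optimal worst-case cost is $\Theta(\Psi(X)) = \Theta(L)$.
\end{example}

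\subsection{Overview of Our Techniques}

\noindent{\bf Noise Does Not Slow Down \RPE.} On a non-monotone input, we compare the cost of \RPE\ with $\Psi_0(\hr)$, which is its cost on the monotone input defined by its own output. An element is likely to be probed only if, at some moment, few remaining elements eliminate it. We show that such an element is likely to have small depth under $\hr$.

\head{Shallow Cuttings.} Suppose that $\A$ is unlikely to probe any element of a set $F$, and that $F$ fills most of a down-set of positive elements. Relabeling $F$ then moves the optimal classifier far away, and $\A$ does not notice. This is the familiar block-sensitivity argument \cite{n91}. The difficulty is to find such a down-set, because $\A$ may protect many elements by probing a few that lie below them all. We weight the elements by the probabilities that $\A$ probes them, and apply a shallow cutting \cite{m92, a08, at18} to these weights. In three dimensions, the number of cells is linear in the total weight. A cheap algorithm thus yields few cells, and one of them is large enough to relabel.

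\head{Sparse Graphs.} In four dimensions, a few elements really can protect many. Dominance can express the incidences of any bipartite graph. If the graph has no small dense subgraph, it is enough to probe the vertices and a small sample of the edges. To lower the worst-case cost as well, we stack many such gadgets so that \RPE\ pays for all of them, while a better algorithm examines only a few closely.

\section{The Cost of \RPE\ on a Given Point Set} \label{sec:rpe}

The goal of this section is the next theorem, which holds in any dimension.

\begin{theorem} \label{thm:rpe}
If $P$ is the monotone input on $X$ labeled by $h$, then $\cost_P(\RPE) = \Psi_0(h)$. For an arbitrary input $P$ on $X$, we have $\cost_P(\RPE) \le 8\, \E[\Psi_0(\hr)] \le 8\Psi(X)$.
\end{theorem}

\subsection{Monotone Inputs}

\RPE\ is equivalent to scanning $P$ in a uniformly random order and probing each element that has not been removed. Let $x$ have label 1; the other case is symmetric. As $P$ is monotone, the elements that eliminate $x$ are the $\dep_h(x)$ elements $y \preceq x$ of label 1. Any element that eliminates one of them is also one of them. The first of them in the scan is therefore probed, and it removes $x$. So $x$ is probed exactly when it comes first, which has probability $1/\dep_h(x)$. Summing over $x$ proves the first claim.

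\subsection{Arbitrary Inputs}

Fix the history of \RPE\ up to the start of some iteration, and let $R$ be the set of remaining elements. The expectations in the next two lemmas are conditioned on this history. For $z \in R$, let $Y_z$ be the number of elements of label $-\lab(z)$ removed by the probe of $z$, with $Y_z = 0$ if $z$ is never probed. The first lemma rests on the same symmetry as the error analysis in \cite{t25}.

\begin{lemma} \label{lem:rival}
$\E[Y_z] \le 1$ for every $z \in R$.
\end{lemma}

\begin{proof}
Call $y$ a \emph{rival} of $z$ if their labels differ and $z$ eliminates $y$. In that case $y$ also eliminates $z$. Consider an iteration that starts with $N$ elements, including $z$ and $a$ of its rivals. Its expected contribution to $Y_z$ is $a/N$. This equals the probability that it probes a rival of $z$. Summing over the iterations, $\E[Y_z]$ is the expected number of times that a rival is probed while $z$ remains. This happens at most once, because such a probe removes $z$.
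\end{proof}

For $x \in R$, let $\kappa_R(x)$ be the number of elements of $R$ that eliminate $x$. It is at least 1, since $x$ eliminates itself.

\begin{lemma} \label{lem:depth}
$\E[\dep_{\hr}(x)] \le 2\kappa_R(x)$ for every $x \in R$.
\end{lemma}

\begin{proof}
Suppose that the run ends with $\hr(x) = 1$. Take any $y \preceq x$ with $\hr(y) = 1$. It was removed by a probe $z \preceq y$ of label 1, and this $z$ eliminates $x$. As $x \in R$, the probe is not part of the fixed history, so $y$ and $z$ are in $R$. If $\lab(y) = 1$, then $y$ itself eliminates $x$. Otherwise, $y$ is counted by $Y_z$. Hence
\[
\dep_{\hr}(x) \le \sum_{z \in R:\ z \text{ eliminates } x} (1 + Y_z).
\]
By symmetry, the same inequality holds when $\hr(x) = -1$. Now apply Lemma~\ref{lem:rival}.
\end{proof}

We now drop the conditioning. Fix $x \in P$, and let $K$ be the value of $\kappa_R(x)$ at the start of the iteration that removes $x$. An iteration starting with $R \ni x$ probes $x$ with probability $1/|R|$ and removes it with probability $\kappa_R(x)/|R|$. Summing over all histories gives $\Pr[x \text{ is probed}] = \E[1/K]$.

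Let $t > 0$. If $K \le t$, there is a first iteration that starts with $x \in R$ and $\kappa_R(x) \le t$. Conditioned on any history leading to such a first iteration, Lemma~\ref{lem:depth} and Markov's inequality give $\dep_{\hr}(x) \le 4t$ with probability at least $1/2$. Thus $\Pr[K \le t] \le 2\,\Pr[\dep_{\hr}(x) \le 4t]$, and
\[
\E\Big[\frac{1}{K}\Big] = \int_0^\infty \frac{\Pr[K \le t]}{t^2}\, dt \le 2\int_0^\infty \frac{\Pr[\dep_{\hr}(x)/4 \le t]}{t^2}\, dt = 8\,\E\Big[\frac{1}{\dep_{\hr}(x)}\Big].
\]
Summing over $x$ finishes the proof of Theorem~\ref{thm:rpe}.

\section{A Lower Bound for Every Input in Three Dimensions} \label{sec:lb}

Our main lower bound is:

\begin{theorem} \label{thm:lb}
Let $X$ be a point set in $\real^d$ with $d \le 3$, and let $\A$ be $c$-reliable on $X$. For every input $P$ on $X$ and every optimal monotone classifier $h^*$ for $P$,
\[
\cost_P(\A) = \Omega\Big(\frac{\Psi_{k^*}(h^*)}{c \Log c}\Big),
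\]
where the hidden constant is absolute.
\end{theorem}

Applying the theorem to the monotone inputs on $X$ and using Theorem~\ref{thm:rpe}, we obtain:

\begin{corollary} \label{cor:opt}
For $X$ and $\A$ as in Theorem~\ref{thm:lb}, $\cost_P(\RPE) = O(c \Log c) \cdot \cost_P(\A)$ on every monotone input $P$ on $X$. Moreover, $\worst_X(\RPE) \le 8\Psi(X) = O(c \Log c) \cdot \worst_X(\A)$.
\end{corollary}

Sections~\ref{sec:lb:flip}--\ref{sec:lb:sum} prove Theorem~\ref{thm:lb}. Fix $P$ and $h^*$. Let $\pi(x)$ be the probability that $\A$ probes $x$ on $P$, so that $\cost_P(\A) = \pi(X)$. Let $X^+ = \{x \in X \mid h^*(x) = 1\}$, and write $\delta(x) = \dep_{h^*}(x) + k^*$.

\subsection{Two Consequences of Reliability} \label{sec:lb:flip}

The statements in this subsection hold in any dimension.

\begin{proposition} \label{prop:third}
$\cost_P(\A) \ge 1/3$.
\end{proposition}

\begin{proof}
The probability $q$ that $\A$ makes no probe does not depend on the labels, and neither does its output in that event. That output is wrong for the all-1 input or for the all-$(-1)$ input, both of which have optimal error 0. So $\A$ fails on one of them with probability at least $q/2$. Hence $q \le 2/3$.
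\end{proof}

\begin{lemma} \label{lem:flip}
Let $I$ be a down-set of $X^+$, and let $F \subseteq I$ satisfy $\pi(F) \le 1/4$. Then $|I| \le 3c\,(|I \setminus F| + k^*)$.
\end{lemma}

\begin{proof}
Obtain $P'$ from $P$ by setting all labels in $F$ to $-1$. Consider the monotone classifier that maps $y$ to 1 if and only if $x \preceq y$ for some $x \in X^+ \setminus I$. It is $-1$ on $I$ and agrees with $h^*$ on the rest of $X$. The optimal error of $P'$ is therefore at most $k^* + |I \setminus F|$.

Run $\A$ on $P$ and on $P'$ with the same random bits. With probability at least $1 - \frac13 - \frac13 - \frac14 > 0$, both runs meet their error guarantees and the run on $P$ probes nothing in $F$. The two runs are then identical. Hence some classifier $h$ satisfies both
\[
\err_P(h) \le ck^* \qquad\text{and}\qquad \err_{P'}(h) \le c\,(k^* + |I \setminus F|).
\]
By the first inequality, $h$ and $h^*$ differ on at most $(c+1)k^*$ elements. So $h$ maps at least $|F| - (c+1)k^*$ elements of $F$ to 1, and each of these is an error on $P'$. The second inequality now gives $|F| \le c\,|I \setminus F| + (2c+1)k^*$. Adding $|I \setminus F|$ to both sides proves the lemma.
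\end{proof}

\subsection{One Depth Scale} \label{sec:lb:scale}

The dimension enters only through the following weighted form of the shallow cutting theorem. Appendix~\ref{app:cutting} derives it from the published form.

\begin{lemma} \label{lem:cutting}
There is an absolute constant $\gamma \ge 1$ with the following property. Let $S$ be a finite multiset in $\real^d$, $d \le 3$, with weights $\omega \ge 0$ such that $\omega(\{y \in S \mid y \preceq x\}) \le 1$ for every $x \in S$. Then $S$ is the union of at most $\gamma(1 + \omega(S))$ down-sets of $S$, each of weight at most $\gamma$.
\end{lemma}

For $D > k^*$, define
\[
S_D = \{x \in X^+ \mid \delta(x) \le D\}, \qquad\qquad \omega_D(x) = \min\{4\gamma\,\pi(x),\ 1/D\}.
\]
Depth is non-decreasing along $\preceq$ within $X^+$. So $S_D$ is a down-set of $X^+$, and so is every down-set of $S_D$.

\begin{lemma} \label{lem:scale}
$|S_D| \le 12c\gamma^2 D \cdot \omega_D(S_D) + 3ck^*$.
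\end{lemma}

\begin{proof}
Take any down-set $I$ of $S_D$ with $\omega_D(I) \le \gamma$, and let $F = \{x \in I \mid 4\gamma\,\pi(x) \le 1/D\}$. Then $\pi(F) = \omega_D(F)/(4\gamma) \le 1/4$. Each element of $I \setminus F$ has weight $1/D$, so $|I \setminus F| \le D\,\omega_D(I)$. By Lemma~\ref{lem:flip},
\begin{equation} \label{eqn:cell}
|I| \le 3c\,(D\,\omega_D(I) + k^*).
\end{equation}
If $\omega_D(S_D) \le \gamma$, take $I = S_D$ and we are done.

Otherwise, we apply Lemma~\ref{lem:cutting}. Its hypothesis holds because each $x \in S_D$ has at most $D$ elements $y \preceq x$ in $S_D$, each of weight at most $1/D$. It covers $S_D$ with at most $2\gamma\,\omega_D(S_D)$ down-sets. By \eqref{eqn:cell}, each has size at most $3c(\gamma D + k^*) \le 6c\gamma D$. Multiplying the two bounds proves the lemma.
\end{proof}

\subsection{Putting the Scales Together} \label{sec:lb:sum}

Let $D$ range over the powers of two $1, 2, 4, \ldots$ that exceed $k^*$, and put $\Psi^+ = \sum_{x \in X^+} 1/\delta(x)$. We have $\sum_{D \ge \delta(x)} 1/D \ge 1/\delta(x)$ and $\sum_D k^*/D \le 2$. Lemma~\ref{lem:scale} thus yields
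\[
\Psi^+ \le \sum_D \frac{|S_D|}{D} \le 12c\gamma^2 \sum_{x \in X^+}\ \sum_{D \ge \delta(x)} \omega_D(x) + 6c.
\]
Let $\ell = \lceil \log(48c\gamma^2) \rceil$. In the inner sum, each of the first $\ell$ terms is at most $4\gamma\,\pi(x)$. The remaining terms have $D \ge 2^\ell\delta(x)$, so they add up to at most $2/(2^\ell \delta(x))$. Therefore
\[
\Psi^+ \le 48c\gamma^3\ell \cdot \pi(X^+) + \Psi^+/2 + 6c,
\]
that is, $\Psi^+ \le 96c\gamma^3\ell \cdot \pi(X^+) + 12c$. Negating all coordinates and labels gives the same bound for $X \setminus X^+$. Adding the two,
\[
\Psi_{k^*}(h^*) \le 96c\gamma^3\ell \cdot \cost_P(\A) + 24c.
\]
By Proposition~\ref{prop:third}, the last term is at most $72c \cdot \cost_P(\A)$. Since $\ell = O(\Log c)$, Theorem~\ref{thm:lb} follows.

\subsection{Tightness} \label{sec:lb:tight}

Appendix~\ref{app:c} shows that the factor $c \Log c$ cannot be reduced. For constant $c > 1$, the bound is attained on each input:

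\begin{proposition} \label{prop:tight}
For every input $P$ on $X$, optimal classifier $h^*$, and $\eps \in (0,1]$, some algorithm that is $(1+\eps)$-reliable on $X$ has cost $O(\Psi_{k^*}(h^*)/\eps)$ on $P$.
\end{proposition}

\begin{proof}
A \emph{violation} is a pair $x \preceq y$ with $\lab(x) = 1$ and $\lab(y) = -1$. Fix a maximal family $\mathcal{M}$ of disjoint violations in $P$. Deleting its elements leaves a monotone input, so $|\mathcal{M}| \ge k^*/2$. Let $\lambda = 38/\eps$.

The algorithm probes both elements of two independent random pairs from $\mathcal{M}$, unless $\mathcal{M}$ is empty. It also probes each $x$ independently with probability $\min\{1, \lambda/\delta(x)\}$. If all the labels seen agree with $P$, it outputs $h^*$. Otherwise, it probes everything and outputs an optimal classifier. Its cost on $P$ is at most $4 + \lambda\Psi_{k^*}(h^*)$, and $\Psi_{k^*}(h^*) \ge 1/2$ because $\delta(x) \le 2n$.

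Let $P'$ be any input on $X$, with an optimal classifier $h'$ of error $k'$. We may assume that the check passes on $P'$ with probability above $1/3$, and must show $\err_{P'}(h^*) \le (1+\eps)k'$. At least half of the pairs in $\mathcal{M}$ keep both labels in $P'$, so $k' \ge k^*/4$.

Let $\Delta$ be the set of elements on which $h^*$ and $h'$ differ; we may assume $\Delta \ne \emptyset$. Let $f$ be the number of elements of $\Delta$ whose labels differ in $P$ and $P'$. Each $x \in \Delta$ has $\delta(x) \le |\Delta| + k^*$. Hence $\exp(-\lambda f/(|\Delta| + k^*)) > 1/3$, which gives $\lambda f \le 2(|\Delta| + k^*)$. Each other element of $\Delta$ is misclassified by $h^*$ in $P$ or by $h'$ in $P'$, so $|\Delta| \le f + k^* + k'$. Together these give $\lambda f \le 2f + 18k'$, and so $f \le \eps k'/2$. Finally,
\[
\err_{P'}(h^*) - \err_{P'}(h') \le \err_P(h^*) - \err_P(h') + 2f \le \eps k'. \qedhere
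\]
\end{proof}

\head{Remark.} No single algorithm attains the bound on all non-monotone inputs. Place two elements at each of $n/2$ incomparable locations. At $\lceil\sqrt{n}\,\rceil$ fixed locations, give the two elements opposite labels. At every other location, give them a common random label. Each resulting input has $k^* = \lceil\sqrt{n}\,\rceil$ and $\Psi_{k^*}(h^*) \le \sqrt{n}$. However, the unprobed random locations are misclassified independently with probability $1/2$. An $O(1)$-reliable algorithm therefore costs $\Omega(n)$ on one of these inputs.

\section{\RPE\ Is Not Optimal in Four Dimensions} \label{sec:4d}

This section shows that both parts of Corollary~\ref{cor:opt} fail in $\real^4$, and hence in all higher dimensions.

\begin{theorem} \label{thm:4d-input}
Fix a constant $\eps > 0$. For infinitely many $n$, there are a set $X$ of $n$ distinct points in $\real^4$, a monotone input $P$ on $X$, and an algorithm $\A$ with expected error at most $(1+\eps)k^*$ on every input on $X$, such that $\cost_P(\RPE) = \Omega(n)$ and $\cost_P(\A) = O(n^{3/4})$.
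\end{theorem}

\begin{theorem} \label{thm:4d-set}
For infinitely many $n$, there are a set $X$ of $n$ distinct points in $\real^4$ and an algorithm $\A$ with expected error at most $25k^*$ on every input on $X$, such that
\[
\worst_X(\RPE) = \Omega(\log\log n) \cdot \worst_X(\A).
\]
If $X$ may contain repeated points, the factor improves to $\Omega(\log n/\log\log n)$.
\end{theorem}

Throughout the section, $\sigma$ is a sufficiently large integer.

\subsection{A Gadget}

\begin{lemma} \label{lem:graph}
There is a bipartite graph with $\sigma^3$ vertices on each side and $\Theta(\sigma^4)$ edges in which any $f \le \sigma$ edges have at least $f/4$ distinct endpoints.
\end{lemma}

\begin{proof}
Include each edge independently with probability $\sigma^{-2}$. By Chebyshev's inequality, there are between $\sigma^4/2$ and $2\sigma^4$ edges with probability $1 - o(1)$. If the endpoint condition fails, then for some $j \in [\sigma]$, some $j$ vertices span at least $4j$ edges. The probability of this is at most
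\[
\sum_{j=1}^{\sigma} (2\sigma^3)^j \binom{j^2}{4j} \sigma^{-8j} \le \sum_{j=1}^{\sigma} \big(2\sigma^3 j^4 \sigma^{-8}\big)^j \le \sum_{j \ge 1} (2/\sigma)^j = o(1). \qedhere
\]
\end{proof}

Fix such a graph, and number the vertices on each side by $[\sigma^3]$. We use the standard four-dimensional representation of bipartite incidences (see \cite{tr92} for background), with an extra parameter $s$ that we call the \emph{position}. Given integers $r, M \ge 1$, put
\[
\varphi(a, i, s) = \big(a(r+M) + i,\ (\sigma^3 - a)(r+M) + s\big) \qquad \text{for } a \in [\sigma^3],\ i \in [r],\ s \in [M].
\]
Both coordinates are positive. Moreover, $\varphi(a,i,s) \preceq \varphi(a',i',s')$ if and only if $a = a'$, $i \le i'$, and $s \le s'$. For each position $s \in [M]$, the gadget $G_M \subset \real^4$ contains
\begin{itemize}
\item the \emph{vertex points} $(\varphi(a,i,s), 0, 0)$ and $(0, 0, \varphi(b,i,s))$, for all left vertices $a$, right vertices $b$, and $i \in [r]$;
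\item the \emph{edge point} $(\varphi(a,r,s), \varphi(b,r,s))$, for each edge $(a,b)$.
\end{itemize}
In $G_1$, an edge point dominates exactly the $2r$ vertex points of its endpoints. As an ordered set, $G_M$ is the product $G_1 \times [M]$. We accordingly write its elements as $(g, s)$, where $(g,s) \preceq (g',s')$ if and only if $g \preceq g'$ and $s \le s'$.

\subsection{Warm Up: A Single Input}

We prove Theorem~\ref{thm:4d-input}. Take $r = \lceil 4/\eps \rceil$ and $X = G_1$, so that $n = \Theta(\sigma^4)$. Let all labels of $P$ be 1. Every depth is at most $2r+1$, so \RPE\ costs $\Omega(n)$ by Theorem~\ref{thm:rpe}.

The algorithm $\A$ probes all vertex points, and each edge point independently with probability $1/\sigma$. If it sees only the label 1, it outputs $\hpos$. Otherwise, it probes everything and outputs an optimal classifier. Its cost on $P$ is $O(\sigma^3) = O(n^{3/4})$.

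Consider any input on $X$. If some vertex point has label $-1$, the output is optimal. Otherwise, let $h^*$ be optimal, and let $f$ be the number of elements with $\lab(x) = h^*(x) = -1$. The error of $\hpos$ is at most $k^* + f$. These $f$ elements are edge points, and $h^*$ misclassifies every vertex point below them. By Lemma~\ref{lem:graph}, $k^* \ge r\min\{f,\sigma\}/4 \ge \min\{f,\sigma\}/\eps$. The expected error of $\A$ thus exceeds $k^*$ by at most
\[
f\,(1 - 1/\sigma)^f \le f e^{-f/\sigma} \le \min\{f, \sigma\} \le \eps k^*.
\]

\subsection{A Tree of Gadgets} \label{sec:4d:tree}

We turn to Theorem~\ref{thm:4d-set}. From now on $r = 4$, and $m = |G_1| = \Theta(\sigma^4)$.

\head{The Point Set.} Build a rooted tree whose root has height $J = 2^\sigma$ and whose leaves have height 1. A node of height $j \ge 2$ has two children if $j$ is a power of two, and one child otherwise. Its children have height $j-1$. A node of height $j$ then has $2^{\lfloor \log j \rfloor} > j/2$ leaves in its subtree. The tree has $J$ leaves, and its number of nodes is $\sum_{j=1}^J J/2^{\lfloor \log j \rfloor} = \sigma J + 1$.

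Working upward, give each node $v$ a \emph{layer} $X_v$. Let $\mu_v$ be the total size of the layers at the proper descendants of $v$. The layer $X_v$ is a translate of $G_{M_v}$, where
\[
M_v = \sigma(\mu_v + 1).
\]
We place the layers so that every point of $X_v$ dominates all points at the proper descendants of $v$, and points in sibling subtrees are incomparable. Large translations along $(1,1,1,1)$ and $(1,-1,0,0)$ achieve these two conditions. Let $X$ be the union of all layers.

Each step up the tree multiplies the number of points in a subtree by at least $m$ and at most $3m\sigma + 2 \le m^2$. A subtree of height $j$ therefore holds between $m^j$ and $m^{2j}$ points. In particular, $\log\log n = \Theta(\sigma)$. Since sibling subtrees have equal sizes, we also have
\begin{equation} \label{eqn:sizes}
\mu_v \le |X_v|, \qquad\text{and}\qquad \mu_v \le 2(|X_u| + \mu_u) \le 4|X_u| \ \text{ for every child $u$ of $v$.}
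\end{equation}

\head{The Algorithm.} For an element $x = (g,s)$ of a layer, let $\scale(x) = s$ if $g$ is a vertex point, and $\scale(x) = \sigma s$ if $g$ is an edge point. The algorithm $\A$ has four steps.
\begin{enumerate}
\item In each layer $X_v$, sample every element $x$ with probability $\min\{1,\ 2/(\scale(x) + \mu_v)\}$. Also sample one uniformly random element of $X_v$. All choices are independent. Probe the samples.
\item Call $v$ \emph{flagged} if a sample from $X_v$ has label $-1$. The \emph{frontier} consists of the flagged nodes with no flagged proper ancestor.
\item Define $\tilde h: X \to \{-1,1\}$ layer by layer:
  \begin{itemize}
  \item[(a)] if $v$ is a frontier node or the parent of one, run \RPE\ on $X_v$ and use its output;
  \item[(b)] if $v$ is a proper descendant of a frontier node, use $-1$;
  \item[(c)] otherwise, use 1.
  \end{itemize}
\item Output a monotone classifier that differs from $\tilde h$ on the fewest elements of $X$.
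\end{enumerate}
Cases (a) and (b) are disjoint, because no frontier node has a flagged proper ancestor. In case (c), neither $v$ nor any of its ancestors is flagged. No child of $v$ is flagged either, since that child would be on the frontier.

\subsection{The Expected Error} \label{sec:4d:error}

Fix any input on $X$ and an optimal classifier $h^*$. Call an element \emph{bad} if $h^*$ misclassifies it, and \emph{good} otherwise. Let $k_v$ be the number of bad elements in $X_v$, so that $\sum_v k_v = k^*$. Let $I_v = \{x \in X_v \mid h^*(x) = -1\}$, which is a down-set of $X_v$.

\begin{proposition} \label{prop:half}
In any down-set $I$ of a layer, at least half of the elements have scale at most $|I|$.
\end{proposition}

\begin{proof}
The slices $I^s = \{g \mid (g,s) \in I\}$ are down-sets of $G_1$, and $I^1 \supseteq I^2 \supseteq \cdots$. Hence $|I| \ge s|I^s|$. Consider a non-empty slice. If $|I^s| \ge \sigma$, all elements of $I$ at position $s$ have scale at most $\sigma s \le |I|$. Otherwise, Lemma~\ref{lem:graph} and $r = 4$ show that the slice has at least as many vertex points as edge points. The vertex points at position $s$ have scale $s \le |I|$.
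\end{proof}

\begin{lemma} \label{lem:flag}
$|I_v| \cdot \Pr[v \text{ is not flagged}] \le 2k_v + \mu_v$.
\end{lemma}

\begin{proof}
Let $q = \lceil |I_v|/2 \rceil$. The claim is trivial if $k_v \ge q$, so assume $k_v < q$. For each $i \in [q]$, repeatedly deleting maximal elements from $I_v$ leaves a down-set of size $2i - 1$. By Proposition~\ref{prop:half}, at least $i$ elements of $I_v$ have scale at most $2i$, and at least $i - k_v$ of them are good.

We can therefore choose distinct good elements $x_i \in I_v$ with $\scale(x_i) \le 2i$, for $i = k_v + 1, \ldots, q$. They all have label $-1$. The probability that none is sampled is at most
\[
\prod_{i = k_v+1}^{q} \Big(1 - \frac{2}{2i + \mu_v}\Big) = \frac{2k_v + \mu_v}{2q + \mu_v} \le \frac{2k_v + \mu_v}{|I_v|}. \qedhere
\]
\end{proof}

We now bound the expected number of elements on which $\tilde h$ and $h^*$ differ, following the cases of Step 3.

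\head{Case (a).} The optimal error on $X_v$ alone is at most $k_v$. So the output of \RPE\ has expected error at most $2k_v$, and it differs from $h^*$ on at most $3k_v$ elements in expectation. The total is at most $3k^*$.

\head{Case (b).} Let $v$ be a frontier node with $\mu_v > 0$. If a good sample from $X_v$ has label $-1$, then $h^*$ is $-1$ on all layers below $v$ and agrees with $\tilde h$ there. Otherwise, a bad element of $X_v$ was sampled, and there are at most $\mu_v$ disagreements below $v$. For a fixed $v$, the probability of sampling a bad element is at most $k_v(2/\mu_v + 1/|X_v|) \le 3k_v/\mu_v$ by \eqref{eqn:sizes}. The total is at most $3k^*$.

\head{Case (c).} If $v$ falls in this case, its layer has $|I_v|$ disagreements. For a leaf, Lemma~\ref{lem:flag} bounds the expected contribution by $2k_v$. Now let $v$ have a child $u$, and suppose $I_v \ne \emptyset$. Then $h^*$ is $-1$ on all of $X_u$. So $u$ is flagged unless its uniformly random sample is bad, which has probability $k_u/|X_u|$. Case (c) requires that neither $v$ nor $u$ be flagged. By independence, Lemma~\ref{lem:flag}, and \eqref{eqn:sizes}, the expected contribution of $v$ is at most
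\[
(2k_v + \mu_v) \cdot \frac{k_u}{|X_u|} \le 2k_v + 4k_u.
\]
The total is at most $6k^*$.

\vspace{2mm}
Altogether, $\tilde h$ and $h^*$ differ on at most $12k^*$ elements in expectation. The output of Step 4 is at least as close to $\tilde h$ as $h^*$ is. It therefore differs from $h^*$ on at most $24k^*$ elements in expectation, and its expected error is at most $25k^*$.

\subsection{The Expected Costs}

\noindent{\bf The Cost of $\A$.} For $\alpha \in \{1, \sigma\}$, comparison with an integral gives
\[
\sum_{s=1}^{M_v} \frac{2}{\alpha s + \mu_v} \le \sum_{s=1}^{M_v} \frac{4}{\alpha s + \mu_v + 1} \le \frac{4}{\alpha}\ln(1 + \alpha\sigma).
\]
The gadget $G_1$ has $O(\sigma^3)$ vertex points and $O(\sigma^4)$ edge points. Step 1 thus costs $O(\sigma^3\log\sigma)$ per layer, and $O(J\sigma^4\log\sigma)$ over the $\sigma J + 1$ layers.

A layer of height $j$ is a union of $m$ chains and has at most $m^{2j}$ points. Whatever its labels, \RPE\ costs $O(jm\log m)$ on it. The frontier nodes have disjoint sets of leaves below them, so their heights add up to at most $2J$. The heights of their parents add up to at most $4J$. Step 3 therefore costs $O(Jm\log m)$, and
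\[
\worst_X(\A) = O(J\sigma^4\log\sigma).
\]

\head{The Cost of \RPE.} Let all labels be 1. An element of $X_v$ at position $s$ has depth at most $9s + \mu_v$. By Theorem~\ref{thm:rpe}, each layer contributes at least
\[
m\sum_{s=1}^{M_v} \frac{1}{9s + \mu_v} \ge \frac{m}{9}\ln\frac{M_v + \mu_v + 1}{\mu_v + 1} = \frac{m}{9}\ln(1+\sigma)
\]
to the cost. Hence $\worst_X(\RPE) = \Omega(J\sigma^5\log\sigma)$. The ratio of the two costs is $\Omega(\sigma) = \Omega(\log\log n)$, as claimed.

\head{Repeated Points.} Make two changes to the construction. Replace the tree by a path of $J = \lceil \sigma/\log\sigma \rceil$ nodes, and in every layer move each element $(g,s)$ to the location of $(g,1)$. We still have $m^J \le n \le m^{2J}$, so $J = \Theta(\log n/\log\log n)$.

The algorithm is unchanged, with each element keeping its scale. The sets $I_v$ are still down-sets of the product $G_1 \times [M_v]$, so Section~\ref{sec:4d:error} still applies. Step 1 costs $O(J\sigma^3\log\sigma) = O(m)$. Step 3 runs \RPE\ on at most two layers. Each has $m$ locations, and \RPE\ probes a location at most once. Thus $\worst_X(\A) = O(m)$.

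When all labels are 1, each of the $mM_v$ elements of $X_v$ has depth at most $9M_v + \mu_v \le 10M_v$. So \RPE\ costs at least $Jm/10$. The ratio is $\Omega(J)$, which finishes the proof of Theorem~\ref{thm:4d-set}.

\section{A Lower Bound for Arbitrary Dimensions} \label{sec:any-d}

Finally, we show that the factors in Theorem~\ref{thm:4d-set} are the largest possible for distinct points, and nearly so for repeated points.

\begin{theorem} \label{thm:any-d}
Let $X$ be a point set of size $n \ge 4$ and width $w$ in any dimension, and let $\A$ be $c$-reliable on $X$ for some $c$. Then $\worst_X(\RPE)/\worst_X(\A) = O(\Log\frac{n}{w})$. If the points of $X$ are distinct, the ratio is also $O(\log\log n)$. The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $2^H$ be the number of monotone inputs on $X$, and let $Q = \worst_X(\A)$. We start with the usual counting argument. By Markov's inequality, $\A$ recovers each monotone input exactly, within $3Q$ probes, with probability at least $1/3$. With its random bits fixed, it can do so for at most $2^{3Q}$ inputs. Hence $2^H/3 \le 2^{3Q}$, and Proposition~\ref{prop:third} gives $H \le 3Q + 2 \le 9Q$. As $H \ge w$, the first claim follows from the cost bound $O(w\Log\frac{n}{w})$ of \RPE.

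Now let the points be distinct. Different antichains (sets of pairwise incomparable points) are the minimal positive points of different monotone inputs. So $X$ has at most $2^H$ antichains, and in particular $H \ge \log n$. By Theorem~\ref{thm:rpe}, it suffices to prove $\Psi_0(h) = O(H\log\log n)$ for every monotone $h$.

Fix $D = 2^j$ with $j \ge 0$. Let $S$ be the set of points with $h(x) = 1$ and $\dep_h(x) \le D$, and let $N = |S|$. There are at most $ND$ comparable pairs in $S$. So at least $N/2$ points of $S$ are dominated by at most $2D$ points of $S$. Each of these is comparable with at most $3D$ points of $S$, itself included.

Let $a = \lfloor N/(12D) \rfloor$. Choose $a$ of these points in sequence, each incomparable with the earlier ones. Every step has at least $N/2 - 3Da \ge N/4$ options. If $a \ge 1$, the number of antichains is thus at least
\[
\frac{(N/4)^a}{a!} \ge \Big(\frac{N}{4a}\Big)^a \ge (3D)^a \ge 2^{(j+1)a}.
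\]
Hence $a \le H/(j+1)$, and $N/D \le 12(1 + H/(j+1))$. Summing over the scales,
\[
\sum_{x:\ h(x) = 1} \frac{1}{\dep_h(x)} \le \sum_{j=0}^{\lceil\log n\rceil} 24\Big(1 + \frac{H}{j+1}\Big) = O(H\log\log n).
\]
The points with $h(x) = -1$ are symmetric.
\end{proof}

\section{Conclusions}

For constant approximation ratios and $d \le 3$, \RPE\ cannot be improved by more than a constant factor on any point set or on any monotone input. The least possible cost on an individual input is $\Theta(\Psi_{k^*}(h^*))$. From $d = 4$ onward, tailoring an algorithm to the input can save a polynomial factor. Tailoring it to a set of distinct points can save a factor of order $\log\log n$, and no more.

Three questions remain open. We do not know the exact exponent of the saving on a single input in $\real^4$. For point sets with repetitions, our bounds differ by a factor of $\log\log n$. We also do not know whether the approximation ratio 25 in Theorem~\ref{thm:4d-set} can be lowered to 2 or to $1+\eps$.

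\begin{thebibliography}{99}
\small
\bibitem{a08} P.~Afshani. On dominance reporting in 3D. In \emph{ESA}, 2008.
\bibitem{abc17} P.~Afshani, J.~Barbay, and T.~M. Chan. Instance-optimal geometric algorithms. \emph{J. ACM}, 64(1), 2017.
\bibitem{at18} P.~Afshani and K.~Tsakalidis. Optimal deterministic shallow cuttings for 3-d dominance ranges. \emph{Algorithmica}, 80(11), 2018.
\bibitem{cal94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15(2), 1994.
\bibitem{d04} S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.
\bibitem{fln03} R.~Fagin, A.~Lotem, and M.~Naor. Optimal aggregation algorithms for middleware. \emph{J. Comput. Syst. Sci.}, 66(4), 2003.
\bibitem{gkn20} T.~Grossman, I.~Komargodski, and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.
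\bibitem{h14} S.~Hanneke. Theory of disagreement-based active learning. \emph{Foundations and Trends in Machine Learning}, 7(2--3), 2014.
\bibitem{hjr19} S.~Har-Peled, M.~Jones, and S.~Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.
\bibitem{ls85a} N.~Linial and M.~Saks. Searching ordered structures. \emph{J. Algorithms}, 6(1), 1985.
\bibitem{ls85b} N.~Linial and M.~Saks. Every poset has a central element. \emph{J. Combin. Theory Ser. A}, 40(2), 1985.
\bibitem{m92} J.~Matou\v{s}ek. Reporting points in halfspaces. \emph{Comput. Geom.}, 2(3), 1992.
\bibitem{n91} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM J. Comput.}, 20(6), 1991.
\bibitem{pz23} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023. arXiv:2310.18786.
\bibitem{slg+26} A.~Soltani Moakhar, T.~Laoaron, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
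\bibitem{t18} Y.~Tao. Entity matching with active monotone classification. In \emph{PODS}, 2018.
\bibitem{t25} Y.~Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025.
\bibitem{tw21} Y.~Tao and Y.~Wang. New algorithms for monotone classification. In \emph{PODS}, 2021.
\bibitem{tr92} W.~T. Trotter. \emph{Combinatorics and Partially Ordered Sets: Dimension Theory}. Johns Hopkins University Press, 1992.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Weighted Shallow Cuttings} \label{app:cutting}

An \emph{orthant} is a set $\{x \in \real^3 \mid x \preceq q\}$ with $q \in \real^3$. We use the following published result.

\begin{theorem}[\cite{a08, at18}] \label{thm:cutting}
There is a constant $\gamma_0 \ge 1$ with the following property. Let $Z$ be a set of $N$ points in $\real^3$, no two sharing a coordinate, and let $t \in [N]$. Then there are at most $\gamma_0 N/t$ orthants, each containing at most $\gamma_0 t$ points of $Z$, whose union contains every point $q$ with $|\{z \in Z \mid z \preceq q\}| \le t$.
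\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:cutting}]
Take $\gamma = 2\gamma_0$. Pad the points with zeros if $d < 3$, and let $K = |S| \ge 1$. Replace each $x \in S$ by $\lfloor K\omega(x) \rfloor + 1$ copies. The total number $N$ of copies satisfies $K\omega(S) \le N \le K(1 + \omega(S))$. If $N \le 2K$, then $\omega(S) \le 2$, and the single down-set $S$ suffices. Assume $N > 2K$.

Give the copies serial numbers. On each axis, sort them by that coordinate, breaking ties first by the sum of the coordinates and then by serial number. Replace the coordinates by the resulting ranks. This preserves both dominance and incomparability between copies from different locations. The copies from one location become a chain.

Apply Theorem~\ref{thm:cutting} with $t = 2K$. This gives at most $\gamma_0(1 + \omega(S))$ orthants. For each orthant, collect the elements $x \in S$ such that all copies of all $y \preceq x$ lie in it. They form a down-set of $S$ of weight at most $\gamma_0 t/K = \gamma$.

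It remains to check that each $x \in S$ is covered. Let $q$ be the highest copy from the location of $x$. The copies $z \preceq q$ are exactly the copies of the elements $y \preceq x$. By the hypothesis of the lemma, there are at most $K + |S| = t$ of them. So some orthant contains $q$, and with it all these copies.
\end{proof}

\section{The Dependence on the Approximation Ratio} \label{app:c}

\begin{proposition}
For every sufficiently large power of two $c$, there are a monotone input $P$ in $\real^3$ and a $(6c+1)$-reliable algorithm $\A$ with $\cost_P(\RPE) = \Omega(c\log c) \cdot \cost_P(\A)$.
\end{proposition}

\begin{proof}
Let $\lambda = \log c$. Take a tree whose root has $c$ children, each of which has $\lambda$ leaves. Represent its nodes by nested intervals, with disjoint intervals for siblings, and map an interval $[a,b]$ to $(a, -b) \in \real^2$. Each node then dominates exactly its proper ancestors. Let $X \subset \real^3$ be the product of this planar set with $[L]$, where $L$ is sufficiently large in terms of $c$. We call the last coordinate $s$ the position. Let all labels of $P$ be 1. Every depth is at most $3s$, so \RPE\ costs $\Omega(c\lambda\ln L)$.

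Let $C \ge 4$ be a large absolute constant. The algorithm probes every point with $s \le c$. For $s > c$, it independently probes each root point with probability $C/s$ and each child point with probability $C/(cs)$. If it sees only the label 1, it outputs $\hpos$. Otherwise, it probes everything and outputs an optimal classifier. Its cost on $P$ is $O(c^2\lambda + \ln L) = O(\ln L)$.

Consider an input on which the check passes with probability above $1/3$. No point with $s \le c$ has label $-1$, and the probe probabilities of the points of label $-1$ add up to less than 2. Let $I$ be the down-set that an optimal classifier maps to $-1$, and let $u \le k^*$ be the number of points of label 1 in $I$. The error of $\hpos$ is at most $k^* + |I|$, so it suffices to prove $|I| \le 6cu$.

Suppose that $I$ has $s_0$ root points and $N$ child points. Then $|I| \le s_0 + 2\lambda N$. Each root point of label $-1$ in $I$ is probed with probability at least $C/s_0$. There are thus at most $2s_0/C \le s_0/2$ of them, and so $s_0 \le 2u$. If $N \le cs_0/\lambda$ or $N \le u\sqrt{c}$, it follows that $|I| \le 6cu$.

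Assume that neither inequality holds. Then $u < N$, so some child point in $I$ has label $-1$, and hence $s_0 > c$. Each child contributes to $I$ a prefix of at most $s_0$ positions. For $s \le s_0$, at least $Ns/s_0$ child points of $I$ therefore have position at most $s$. If also $s \ge 2s_0/\sqrt{c}$, then $u < N/\sqrt{c} \le Ns/(2s_0)$, so at least $Ns/(2s_0) \ge cs/(2\lambda)$ of them have label $-1$. Using $\frac{1}{s'} = \sum_{s \ge s'} \frac{1}{s(s+1)}$, the probe probabilities of the child points of label $-1$ add up to at least
\[
\frac{C}{c} \sum_{2s_0/\sqrt{c}\, \le\, s\, \le\, s_0} \frac{cs}{2\lambda} \cdot \frac{1}{s(s+1)} = \frac{C}{2\lambda} \cdot \Omega(\log c) = \Omega(C).
\]
This exceeds 2 when $C$ is large enough, a contradiction.
\end{proof}

\end{document}
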